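# The Invariant Sets of SGD Are Built from Affine Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can pull stochastic gradient descent (SGD) towards *invariant sets*, which training never leaves once it has entered them. Chen, Kunin, Yamamura and Ganguli found affine examples that represent simpler subnetworks, and asked whether curved ones exist. We prove a rigidity theorem. From every initialization, varying the learning rates sweeps out an open subset of an invariant *affine* subspace. Hence every invariant analytic variety is a union of affine invariant subspaces. The theorem holds for tanh and sigmoid networks of any depth and with any linear weight sharing, including convolutional and recurrent networks, trained with cross-entropy. It allows any dataset, weight decay, and any batch size up to the full batch. It also holds for SiLU and GELU unless two units stay exact mirror images, and an example shows that this exception is needed. We then prove a converse to the known constructions. Apart from translation symmetries, SGD is confined only when units freeze, units merge or connections vanish. With an arbitrarily small random jitter in the learning rate, SGD cannot collapse onto a compact null set that avoids these reductions.

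## 1 Introduction

Chen, Kunin, Yamamura and Ganguli [1] explain the simplicity bias of SGD in two steps. First, parameter space contains invariant sets, such as the subspaces on which a neuron vanishes or two neurons coincide. Second, gradient noise can make these sets attractive, a process they call *stochastic collapse*.

This account leaves open what else SGD could collapse to. Every example in [1] is affine. Its authors list curved invariant sets, and the role of symmetries in the data, as open problems.

The question is hard because the dataset is fixed. With $n$ examples and $d\gg n$ parameters, the gradients span only $n$ directions at each point, and the full-batch gradient spans one. This seems to leave ample room for hidden nonlinear constraints. Arguments about generic parameters do not help, since the sets in question consist of exceptional points.

We show that such constraints do not occur. We make four contributions:

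1. We work in a setting that allows arbitrary depth, weight sharing and training data (Sec. 3).
2. We prove that gradient steps fill an open part of the smallest invariant affine subspace through the initialization, in the minimal number of steps. We also exhibit a curved invariant set just outside our hypotheses (Sec. 4).
3. We prove that this subspace is as large as translation symmetries permit, unless the network reduces to a smaller one (Sec. 5).
4. We deduce that stochastic collapse onto a null set requires such a reduction (Sec. 5).

## 2 Related Work

**Invariant sets.** Subspaces of duplicated neurons were studied in [2, 3], and [1] derives them from reflection symmetries. Joudaki et al. [4] found larger affine invariant sets, defined by equal row and column sums of weight blocks. They also observed that a discrete step may leave a curved manifold that is invariant for gradient flow. These works construct invariant sets but do not show that there are no others. The closest completeness theorem is due to Zhao, Luo and Zhang [5]. They classify, for generic two-layer networks, the manifolds that gradient flow preserves for *all datasets at once*. We treat one fixed dataset, arbitrary depth and shared weights.

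**Conservation laws and reachability.** Marcotte, Gribonval and Peyré [6] count the conservation laws of gradient flow with Lie algebras. Recent work classifies these laws across activations [7]. The paper [8] asks which laws survive finite steps, using the rank of an endpoint map at generic weights. The absence of conservation laws does not exclude isolated or data-dependent invariant sets. Our first lemma is the classical maximal-rank argument of discrete-time control theory [9].

**Identifiability and transcendence.** Separating neurons by their complex poles is a standard route to identifiability and to nondegeneracy of the Jacobian [10–13]. Lemma C.1 is an algebraic form of this idea. Those works vary the input, which we cannot do, so we vary the learning rate. We rely on Ax's theorem [14]. For GELU we prove a substitute by the methods of Liouville's theory of integration in finite terms [15].

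## 3 Invariant Sets of Networks with Shared Weights

Let $\theta\in\mathbb R^d$, and unroll the network over the training set. A *unit* is one neuron at one position on one example. We order the finitely many units and assume that their preactivations satisfy

$$
z_u(\theta)=b_u(\theta)+\sum_{w<u}a_{uw}(\theta)\,\sigma(z_w(\theta)),\tag{1}
$$

where $b_u$ and $a_{uw}$ are **arbitrary affine functions of $\theta$**. The inputs are absorbed into these functions. The activation $\sigma$ is one of the following:

- $\tanh z$, or the sigmoid $s(z)=e^z/(1+e^z)$;
- SiLU, $z\,s(z)$, or GELU, $z\,\Phi(z)$, where $\Phi$ is the standard normal distribution function.

A *network function* is any expression of the form on the right of (1). The logits $f_{ic}$, for example $i$ and class $c$, are network functions.

This covers fully connected, convolutional, graph convolutional and simple recurrent layers. It also covers average pooling, frozen or tied weights, and skip connections such as $\sigma(Wh+b)+h$ or $\sigma(W_2\sigma(W_1h)+h)$. It excludes products of trainable weights with no activation between them.

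The loss is cross-entropy with weight decay $\lambda\ge0$:

$$
\ell_i(\theta)=\log\sum_c e^{f_{ic}(\theta)-f_{iy_i}(\theta)}+\frac\lambda2\|\theta\|^2 .\tag{2}
$$

Fix a finite nonempty family $\mathcal B$ of batches, and let $L_B$ be the average of $\ell_i$ over $B$. Training follows

$$
\theta_k=\theta_{k-1}-\eta_k\nabla L_{B_k}(\theta_{k-1}),\qquad B_k\in\mathcal B,\quad\eta_k>0.\tag{3}
$$

**Definition 3.1 (Invariant Set).** A subset of $\mathbb R^d$ is *invariant* if every step (3) maps it into itself. We write $A(\theta_0)$ for the smallest invariant affine subspace containing $\theta_0$.

Every invariant set in the sense of [1] is invariant for the family of single examples, and for affine subspaces these two notions agree. The subspace $A(\theta_0)$ is obtained from $\{\theta_0\}$ by repeatedly adding the span of all batch gradients at points of the current subspace. This stops within $d$ rounds.

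With shared weights, invariant sets depend on the data in ways that no list of neuron symmetries captures. For instance, take a convolutional network that commutes with reflections and ends in global average pooling. If every image is mirror-symmetric, the symmetric filters form an invariant subspace. For full-batch training it suffices that the labelled dataset be closed under reflection.

SiLU and GELU satisfy $\sigma(z)-\sigma(-z)=z$, so two units can imitate a linear one. We must set this case aside.

**Definition 3.2 (Admissible Initialization).** For tanh and the sigmoid, every $\theta_0$ is *admissible*. For SiLU and GELU, $\theta_0$ is admissible unless it has a *mirror pair*. This is a pair of units with $z_u=-z_w$ along all trajectories from $\theta_0$, where $z_u$ is not constant on these trajectories.

## 4 Gradient Steps Fill an Affine Subspace

**Theorem 4.1 (Affine Rigidity).** *Take any network (1), any dataset, any $\lambda\ge0$ and any family $\mathcal B$. Let $\theta_0$ be admissible and let $r=\dim A(\theta_0)$. There are batches $B_1,\dots,B_r\in\mathcal B$ for which*

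$$
(\eta_1,\dots,\eta_r)\longmapsto\theta_r\in A(\theta_0)
$$

*is a local diffeomorphism at almost every point.*

*The same holds with single-example batches for losses $\ell_i=\rho_i(f_i)$, where $f_i$ is a scalar network function and $\rho_i:\mathbb R\to\mathbb R$ is analytic. This includes the scalar squared loss.*

Fewer than $r$ steps cannot sweep out $r$ dimensions, so the number of steps is optimal. The step sizes may be taken in any interval, however short. The theorem answers the question of [1] as follows.

**Corollary 4.1 (Structure of Invariant Sets).** *Every invariant set containing an admissible point $\theta_0$ contains a nonempty open subset of $A(\theta_0)$. If the set is the common zero set of analytic functions on $\mathbb R^d$, it contains all of $A(\theta_0)$. For tanh and sigmoid networks, the invariant analytic varieties are therefore exactly the analytic varieties that are unions of invariant affine subspaces.*

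The first claim is immediate from the theorem, and the others follow by analytic continuation. A union of affine subspaces can itself be curved, as a manifold of fixed points may be. Each trajectory in it is nevertheless confined to one affine piece.

**Why the theorem holds.** Suppose that a manifold $M$ is invariant. Fix $\theta\in M$, and put $v=\nabla L_B(\theta)$ and $H=\nabla^2L_B(\theta)$. A step of size $t$ maps $M$ into itself, so

$$
T_{\theta-tv}M=(I-tH)\,T_\theta M\tag{4}
$$

for small $t$. The tangent space thus depends *rationally* on the learning rate. It contains the gradient at $\theta-tv$, which depends on the learning rate *transcendentally*. This forces every coefficient of the gradient, expanded in its transcendental ingredients, to be tangent to $M$ (App. B).

If $M$ had smaller dimension than its affine hull, we would obtain a polynomial vector field, parallel to that hull, that annihilates every $L_B$ on $M$. App. C shows that no such field exists. The key is that every coincidence between units on $M$ is a *linear* condition on $\theta$, however the weights are shared. It therefore extends to the affine hull.

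**A curved invariant set.** Rigidity is not a formal consequence of Definition 3.1. Let $W\in\mathbb C^{2\times2}\cong\mathbb R^8$. Choose $x_1,\dots,x_4\in\mathbb C^2$ so that the matrices $x_ix_i^*$ span the Hermitian matrices, and set $p_i(W)=\frac12\|Wx_i\|^2$.

**Proposition 4.1.** *Let $\ell_i=p_i$ for all $i$, or $\ell_i=\log(1+e^{p_i})$ for all $i$. The quadric $\{\operatorname{Im}\det W=0\}$ contains $I$ and is invariant for all batches. Yet $A(I)=\mathbb R^8$ for single-example batches.*

The first loss is a multi-output squared loss for a linear model with tied weights. The second is cross-entropy for a logit containing products of weights. That logit is also a SiLU or GELU network function built from mirror pairs. So none of these three features can be admitted into Theorem 4.1 without further hypotheses. The proof is in App. D.

## 5 Stochastic Collapse Requires a Reduced Network

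We now determine when $A(\theta_0)$ is small. In this section the loss is (2), and $\mathcal B$ consists of all batches of a fixed size drawn with replacement.

We assume that, for each example, the same nonempty set of units enters all differences $f_{ic}-f_{ic'}$ with $c\ne c'$. This holds when a fully trainable output layer reads the hidden units. Redundancies valid on all of $\mathbb R^d$, such as those caused by repeated image patches, are understood to have been removed from (1).

Define

$$
G=\operatorname{span}\{\nabla(f_{ic}-f_{ic'})(\theta):\ \theta\in\mathbb R^d,\ i,\ c,\ c'\}.
$$

Its orthogonal complement consists of the translations that never change a training prediction. The softmax shift and the data kernel discussed in [1, App. B] are examples.

**Definition 5.1 (Reducible Initialization).** A point $\theta_0$ is *reducible* if a relation of one of the following kinds holds along all trajectories from it:

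1. a given unit is constant;
2. two given units agree up to sign;
3. a given connection vanishes.

Here a connection is the coefficient of some $\sigma(z_w)$ in a preactivation or logit difference, provided it is not identically zero on $\mathbb R^d$.

In each case a smaller network performs the same computation on the training set throughout training. Irreducible points are admissible.

**Theorem 5.1 (Confinement Implies Reduction).** *If $\theta_0$ is irreducible, then $A(\theta_0)=\theta_0+G$ when $\lambda=0$, and $A(\theta_0)=\mathbb R\theta_0+G$ when $\lambda>0$.*

**Consequences for training.** Draw the batches independently, by uniform sampling with replacement. Independently of them, draw i.i.d. learning rates from any law with a density. This law may be concentrated arbitrarily close to a fixed value.

**Theorem 5.2 (Where SGD Cannot Collapse).**

*(a) If $\theta_0$ is admissible and $Z$ is a Borel null subset of $A(\theta_0)$, then almost surely $\theta_k\in Z$ for only finitely many $k$.*

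*(b) Let $C$ be a compact set of irreducible points that meets every translate of $G$ in a null subset of that translate. From every initialization, almost surely,*

$$
\lim_{\varepsilon\to0}\ \limsup_{K\to\infty}\ \frac1K\,\#\{k<K:\operatorname{dist}(\theta_k,C)\le\varepsilon\}=0 .
$$

*In particular, SGD almost surely does not converge to $C$. Every stationary distribution gives $C$ mass zero.*

The set $C$ need not be smooth or invariant. No lower-dimensional surface or fractal made of irreducible networks can absorb the dynamics.

## 6 Conclusion

For a broad class of networks, the nonlinearity of the activation forces the constraints on gradient descent to be linear. The invariant sets of [1] are affine and represent simpler networks. Theorems 4.1 and 5.1 show that, in this class, both properties are general.

**Limitations and future directions.** We do not treat ReLU, max pooling, normalization, attention or momentum. Proposition 4.1 shows that an extension to products of weights must use more about the architecture. The reductions in Definition 5.1 concern the computation on the training set and need not persist on new inputs. We determine where exact collapse is possible, but not which subspaces attract. Theorem 5.2 does not exclude escape to infinity, or concentration at a small positive distance from a set.

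## A The Manifold Swept Out by Gradient Steps

Fix an admissible $\theta_0$ and allow all real step sizes. For a word $\omega=(B_1,\dots,B_k)$, let $\Psi_\omega:\mathbb R^k\to\mathbb R^d$ send the step sizes to $\theta_k$. Let $\mathcal R$ be the union of the images of these maps. They are analytic, so an analytic identity valid for all positive step sizes holds on $\mathcal R$.

**Lemma A.1.** *There are a word $\omega$ of length $r\le d$, with $D\Psi_\omega$ injective almost everywhere, and a connected $r$-dimensional analytic submanifold $M\subset\mathcal R$ with the following properties.*

*(a) For every $B$ and $\theta\in M$, we have $\theta'-t\nabla L_B(\theta')\in M$ for all $(\theta',t)\in M\times\mathbb R$ near $(\theta,0)$.*

*(b) An analytic function on $\mathbb R^d$ that vanishes on $M$ vanishes on $\mathcal R$.*

*Proof.* Appending a batch to a word raises the maximal rank of $D\Psi$ by zero or one. Start from the empty word and append batches as long as one of them raises the rank. This ends with a word $\omega$ whose length and maximal rank both equal some $r\le d$. By analyticity the rank is $r$ almost everywhere. Let $M$ be the image of a small ball on which $\Psi_\omega$ is an embedding.

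For $\tau$ in this ball, $\Psi_{\omega B}$ has constant rank $r$ near $(\tau,0)$. Its local image is an $r$-manifold containing a neighborhood of $\Psi_\omega(\tau)$ in $M$. The two manifolds coincide near that point, which gives (a).

Suppose $g$ vanishes on $M$, and let $\omega'$ be any word. By (a), $g\circ\Psi_{\omega\omega'}$ vanishes near $(\tau,0)$, hence everywhere. Setting the first $r$ step sizes to zero gives $g\circ\Psi_{\omega'}=0$. ∎

Let $A$ be the affine hull of $M$, and let $V$ be its space of directions. By (b), $A$ is also the affine hull of $\mathcal R$. Our goal is to show that $r=\dim V$.

## B Tangent Fields Have Tangent Coefficients

### B.1 Reduced forms

Since $\tanh z=2s(2z)-1$, a tanh network is a sigmoid network of the form (1). We call the sigmoid and SiLU the *exponential case*, and GELU the *Gaussian case*. Write $\varphi=\Phi'$.

Group the units that are nonconstant on $M$ by equality up to sign on $M$. The first unit of each group is its *representative*, and $a,b$ will denote representatives.

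On $M$, every $\sigma(z_u)$ equals a constant, or some $\sigma(z_a)$, or, for the sigmoid, some $1-\sigma(z_a)$. This is where admissibility is used. Substituting these relations gives each network function $N$ a *reduced form*

$$
N=\alpha_0(\theta)+\sum_a\alpha_a(\theta)\,\sigma(z_a)\quad\text{on }M,\tag{5}
$$

with affine coefficients. We say that $a$ *occurs* in $N$ if $\alpha_a$ is not identically zero on $M$, or equivalently on $A$. Only earlier representatives occur in $z_a$.

The *generators* are the logit differences $f_{ic}-f_{ic'}$, together with the functions $z_a$ in the exponential case or $z_a^2/2$ in the Gaussian case. Viewed on $M$ and modulo constants, they generate a free abelian group $\Lambda$ of finite rank.

Choose a basis $\xi_j$ of $\Lambda$, represented by integer combinations of generators, and put $X_j=e^{\xi_j}$. A generator $g$ with class $m(g)\in\Lambda$ satisfies $e^g=\kappa X^{m(g)}$ on $M$ for a constant $\kappa>0$. In the Gaussian case put $Y_a=\Phi(z_a)$. In the exponential case there are no variables $Y$.

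On $M$, each of $z_u$, $\sigma(z_u)$, $\sigma'(z_u)$ and $\nabla L_B$ is a polynomial in $\theta,X^{\pm1},Y$ divided by a Laurent polynomial in $X$ with positive coefficients.

### B.2 Separating monomials

We use two independence results.

**Ax's theorem** [14]. *Let $\zeta_1,\dots,\zeta_p$, with $p\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb C(\zeta_1,\dots,\zeta_p,e^{\zeta_1},\dots,e^{\zeta_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.*

**Lemma B.1.** *Let $z_1,\dots,z_K$ be nonconstant analytic functions of $t$, distinct up to sign. Put $Y_k=\Phi(z_k)$, and suppose that $z_k\in\mathbb R[t,Y_1,\dots,Y_{k-1}]$ for every $k$. Let $\zeta$ range over the real polynomials in $t,Y$ without constant term. Then the products of a monomial in $t,Y$ with $e^\zeta$ are linearly independent over $\mathbb R$.*

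Lemma B.1 is proved in App. E.

**Lemma B.2.** *Let $Q=\sum_\mu Q_\mu(\theta)\,\mu$ be a finite sum over distinct monomials $\mu$ in $X^{\pm1},Y$, with polynomial coefficients $Q_\mu$.*

*(a) If $Q$ is scalar and vanishes on $M$, then so does every $Q_\mu$.*

*(b) If $Q$ is vector-valued and tangent to $M$, then so is every $Q_\mu$.*

*Proof.* Fix $B$, and write $\theta(t)=\theta-t\nabla L_B(\theta)$. Call an analytic function $g$ *$B$-constant* if $g(\theta(t))=g(\theta)$ for all $\theta\in M$ and all $t$. By Lemma A.1(b), this identity then holds for all $\theta\in\mathcal R$. Hence a function that is $B$-constant for every $B$ is constant on $\mathcal R$.

The $B$-constant classes form a subgroup $\Lambda_B$ with torsion-free quotient. Call two monomials *$B$-equivalent* if their $X$-exponents agree modulo $\Lambda_B$, and their $Y_a$-exponents agree whenever $z_a$ is not $B$-constant.

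A nonzero analytic function on $M$ has a null zero set. Therefore almost every $\theta\in M$ has the following properties:

- every element of $\Lambda\setminus\Lambda_B$ is nonconstant along $\theta(t)$;
- every $z_a$ that is not $B$-constant is nonconstant along $\theta(t)$;
- the numbers $z_a(\theta)$ are nonzero and distinct up to sign.

Fix such a $\theta$ and take $t$ small. Along $\theta(t)$, equivalent monomials are proportional. We claim that inequivalent ones are linearly independent over $\mathbb R(t)$.

In the Gaussian case, apply Lemma B.1 to the representatives that are not $B$-constant. In the exponential case, let $\zeta_1,\dots,\zeta_p$ represent a basis of a complement of $\Lambda_B$. Along the line they lie in $\mathbb C(t,e^{\zeta_1},\dots,e^{\zeta_p})$. By Ax's theorem, $t,e^{\zeta_1},\dots,e^{\zeta_p}$ are algebraically independent. This proves the claim.

For (b), let $\nu$ be normal to $T_\theta M$. By (4) and the symmetry of $H$,

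$$
\big\langle(I-tH)^{-1}\nu,\ Q(\theta(t))\big\rangle=0 .
$$

This is a linear relation among monomials with coefficients in $\mathbb R(t)$. By the claim, it holds separately for the part of $Q$ in each equivalence class. Setting $t=0$ shows that each part is tangent at $\theta$. By continuity, each part is tangent on all of $M$.

Now repeat the argument on each part with the other batches. Two distinct monomials are inequivalent for some $B$, because representatives and nonzero elements of $\Lambda$ are nonconstant on $M$. So every term $Q_\mu\mu$ is tangent. Since $\mu>0$, this proves (b). The proof of (a) is the same, starting from $Q(\theta(t))=0$. ∎

Let $K_0$ be the fraction field of the complex polynomials in $\theta$ restricted to $M$. By part (a), **the functions $X,Y$ are algebraically independent over $K_0$**.

**Corollary B.1.** *If $r<\dim V$, there is a polynomial map $\nu:\mathbb R^d\to V$, not identically zero on $M$, such that $\langle\nu,\nabla L_B\rangle=0$ on $M$ for every $B$.*

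*Proof.* Each $\nabla L_B$ is tangent to $M$. Clear its denominator and apply Lemma B.2(b). All the resulting coefficients take values in $T_\theta M\subset V$. They therefore have rank at most $r$ over the field of real rational functions on $M$. Over that field, choose a nonzero vector in $V$ orthogonal to all of them, and clear denominators. ∎

## C The Loss Has No Polynomial Symmetry

### C.1 Independence of units

A network function has *depth* zero if no representative occurs in it. Otherwise its depth is one more than the largest depth of an occurring $z_a$. The depth of $a$, and of the generator $z_a^2/2$, is that of $z_a$.

Let $\Lambda_k$ be the intersection of $\Lambda$ with the rational span of the generators of depth less than $k$. Thus $\Lambda_0=0$. Choose the basis of $\Lambda$ adapted to this filtration, and let $X^{(k)}$ denote the variables added between $\Lambda_k$ and $\Lambda_{k+1}$. Put

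$$
K_k=K_0\big(X^m:\ m\in\Lambda_k;\quad Y_a:\ \operatorname{depth}a<k\big).
$$

By induction, $K_k$ contains $\sigma(z_a)$ and $\sigma'(z_a)$ whenever $a$ has depth less than $k$. It therefore contains every network function of depth at most $k$.

A *$k$-prime* is an irreducible element of the Laurent ring $\mathbb C[X^m:m\in\Lambda_{k+1}]$ that is not a monomial times an element of $\mathbb C[X^m:m\in\Lambda_k]$. We take primes up to units. Since $\mathbb C$ is algebraically closed, Gauss's lemma shows that distinct $k$-primes remain distinct primes as Laurent polynomials in $X^{(k)}$ over $K_k$. We may thus speak of poles at a $k$-prime, also after adjoining further variables $Y_a$.

**Lemma C.1.** *The following hold for every $k\ge0$.*

*(a) If a generator $g$ is a nonconstant network function of depth $k$, then $m(g)\notin\Lambda_k$.*

*(b) In the exponential case, let $S$ be a nonempty set of representatives of depth $k$. There are $a\in S$ and a $k$-prime at which $\sigma(z_a)$ has a simple pole and $\sigma'(z_a)$ has a double pole, while $\sigma(z_b)$ and $\sigma'(z_b)$ have no pole for $b\in S\setminus\{a\}$.*

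*(c) The functions $1,\sigma(z_a),\sigma'(z_a)$, with $a$ of depth $k$, are linearly independent over $K_k$.*

*Proof.* We use induction on $k$.

For $k=0$, part (a) holds because $\Lambda_0=0$. For $k\ge1$, part (c) at depth $k-1$ gives $g\notin K_{k-1}$. All generators of smaller depth lie in $K_{k-1}$, so (a) follows.

For (b), write $e^{z_a}=\kappa_aX^{J_am_a}$, where $m_a$ is primitive and $J_a$ is a positive integer. Choose $a\in S$ with $J_a$ maximal. By (a),

$$
\varpi=X^{m_a}-\kappa_a^{-1/J_a}e^{\mathrm i\pi/J_a}
$$

is a $k$-prime. It divides $1+e^{z_a}$ exactly once. Since $z_a$ is a nonzero element of $K_k$, the pole orders are as stated.

Suppose that $\varpi$ also divides $1+e^{z_b}$ for some $b\in S$. Then $m(z_b)=Jm_a$ for an integer $J$, and

$$
\kappa_b\,\kappa_a^{-J/J_a}e^{\mathrm i\pi J/J_a}=-1 .
$$

Comparing arguments and moduli shows that $J/J_a$ is an odd integer and that $z_b=(J/J_a)z_a$ on $M$. Maximality of $J_a$ gives $z_b=\pm z_a$, so $b=a$.

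In the exponential case, (c) follows by applying (b) to the representatives that appear in a supposed relation.

In the Gaussian case, $\sigma(z_a)=z_aY_a$ and $\sigma'(z_a)=Y_a+z_a\varphi(z_a)$. The variables $Y_a$ of depth $k$ are algebraically independent over $K_k(X)$. It therefore suffices to show that the classes $m(z_a^2/2)$ are nonzero and distinct modulo $\Lambda_k$.

If they were not, then $z_a^2$ or $(z_a-z_b)(z_a+z_b)$, with $b\ne a$, would equal a constant plus a combination of generators of depth less than $k$. There are two cases.

- If $k\ge1$, this product is a polynomial over $K_0$ in the $Y$ that involves no variable of depth $k-1$. The same then holds for its two nonzero factors, and hence for $z_a$. But $z_a$ does involve such a variable, by (5).
- If $k=0$, then along almost every line $\theta(t)$ the product is constant and its factors are nonzero affine functions of $t$. Both factors are then constant. Thus $z_a$ is $B$-constant for every $B$, and so constant on $M$.

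Both cases are contradictions. ∎

**Lemma C.2 (Coincidences Are Linear).** *Every reduced form (5) holds on all of $A$. A network function that is constant on $M$ is constant on $A$.*

*Proof.* Suppose $N$ is constant on $M$. Applying Lemma C.1(c) at the largest occurring depth shows that no representative occurs in $N$. So the affine functions $\alpha_a$ vanish on $A$, and $\alpha_0$ is constant there. The reduced form of $N$ is thus constant on $A$.

Now proceed along the order of the units. Suppose that the relations substituted in (5) hold on $A$ for all units before $u$. The relation for $u$, if there is one, says that $z_u$ is constant or that $z_u\mp z_a$ vanishes, with $a<u$. This network function uses only earlier units, so it equals its reduced form on $A$. By the first paragraph, the relation holds on $A$. ∎

### C.2 Polynomial symmetries come from translations

Let $\nu:\mathbb R^d\to V$ be polynomial, and write $\partial F=\langle\nu,\nabla F\rangle|_M$. Let $V_0\subset V$ be the span of the values of $\nu$ on $M$. Call a function on $A$ *flat* if it is invariant under translation by $V_0$. Flat functions satisfy $\partial F=0$, and the converse holds for affine functions.

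By Lemma C.2 we may differentiate (5):

$$
\partial N=\partial\alpha_0+\sum_{a\text{ occurring}}\big(\partial\alpha_a\,\sigma(z_a)+\alpha_a\,\partial z_a\,\sigma'(z_a)\big).\tag{6}
$$

By induction, $\partial N\in K_k$ whenever $N$ has depth at most $k$.

**Lemma C.3.** *Let*

$$
F=q+N+\sum_i n_i\log P_i,\qquad P_i=\sum_{c\in C_i}e^{g_{ic}},\qquad g_{ic}=f_{ic}-f_{ic_i}.
$$

*Here $q$ is a polynomial, $N$ is a network function, $n_i>0$, and $C_i$ is a set of classes containing $c_i$. If $\partial F=0$, then on $A$ the function $F-q$ is the sum of an affine function and a flat function.*

*Proof.* Define the *height* $k$ of this expression as the largest depth among the representatives occurring in $N$ and the nonconstant $g_{ic}$. If there are none, set $k=-1$. In that case $F-q$ is affine on $A$. We use induction on $k$. Let $S$ be the set of representatives of depth $k$ occurring in $N$.

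*Step 1: factor the softmax terms.* By Lemma C.2, a network function that is constant on $M$ is annihilated by $\partial$. Since $K_k$ is a rational vector space, there is therefore a homomorphism $\chi:\Lambda_{k+1}\to K_k$ with

$$
\chi(m(g))=\partial g
$$

for every generator $g$ that is a network function of depth at most $k$.

The rule $DX^m=\chi(m)X^m$ defines a derivation on $\mathbb C[X^m:m\in\Lambda_{k+1}]$, and $DP_i=\partial P_i$. Factoring $P_i$ in this ring gives

$$
\frac{\partial P_i}{P_i}\in\sum_\varpi e_{i\varpi}\frac{D\varpi}{\varpi}+K_k ,
$$

where $e_{i\varpi}\ge0$ is the multiplicity of the $k$-prime $\varpi$ in $P_i$. The equation $\partial F=0$ now implies

$$
\sum_{a\in S}\big(\partial\alpha_a\,\sigma(z_a)+\alpha_a\,\partial z_a\,\sigma'(z_a)\big)+\sum_\varpi n_\varpi\frac{D\varpi}{\varpi}\in K_k .\tag{7}
$$

The second sum runs over the $k$-primes dividing some $P_i$, and $n_\varpi=\sum_in_ie_{i\varpi}>0$. Each $D\varpi/\varpi$ has at most a simple pole at $\varpi$, and no pole at any other $k$-prime.

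*Step 2: remove the poles.* We show that $D\varpi/\varpi$ has no pole at $\varpi$ either. In the Gaussian case this follows from (7), because the first sum has no poles.

In the exponential case, suppose that $\{a\in S:\partial z_a\ne0\}$ is nonempty. Lemma C.1(b), applied to this set, gives a double pole in (7) that nothing cancels. So $\partial z_a=0$ for all $a\in S$. If $\varpi$ divides $1+e^{z_a}$ for some $a\in S$, then it is a binomial $X^{m_a}-c$ with $\chi(m_a)=0$, and so $D\varpi=0$. Otherwise the first sum in (7) has no pole at $\varpi$, and again neither does $D\varpi/\varpi$.

Thus $\varpi$ divides $D\varpi$ as a Laurent polynomial in $X^{(k)}$ over $K_k$. The support of $D\varpi$ is contained in that of $\varpi$. Comparing the highest and lowest degrees in each variable shows that the quotient lies in $K_k$. Together with (7) and Lemma C.1(c), this yields

$$
\partial P_i/P_i\in K_k\ \text{ for all }i,\qquad \partial\alpha_a=\partial z_a=0\ \text{ for all }a\in S .
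$$

For $a\in S$, the function $z_a$ has height $k-1$. By induction it is affine plus flat. Its affine part is annihilated by $\partial$, so $z_a$ is flat. Hence $\alpha_a\sigma(z_a)$ is flat. Let $N'$ be the reduced form of $N$ with these terms removed.

*Step 3: split the softmax terms.* Group the terms of $P_i$ by the class of $m(g_{ic})$ modulo $\Lambda_k$, and write $P_i=\sum_\Gamma P_{i\Gamma}$. Both $P_{i\Gamma}$ and $\partial P_{i\Gamma}$ are $K_k$-multiples of one monomial in $X^{(k)}$, and different groups have different monomials. Since $\partial P_i/P_i\in K_k$, it follows that

$$
\partial P_{i\Gamma}/P_{i\Gamma}=\partial P_i/P_i\qquad\text{for every group }\Gamma .
$$

So for any choice $\boldsymbol\Gamma=(\Gamma_i)$ of one group for each $i$, the function

$$
F_{\boldsymbol\Gamma}=q+N'+\sum_in_i\log P_{i\Gamma_i}
$$

satisfies $\partial F_{\boldsymbol\Gamma}=0$.

Factor one exponential out of each $P_{i\Gamma_i}$, and absorb the resulting terms $n_ig_{ic}$ into $N'$. Only representatives of depth less than $k$ occur in these terms. By Lemma C.1(a), logit differences within a group are constant or have depth less than $k$. Hence $F_{\boldsymbol\Gamma}$ has height less than $k$, and $F_{\boldsymbol\Gamma}-q$ is affine plus flat.

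Any difference $F_{\boldsymbol\Gamma}-F_{\boldsymbol\Gamma'}$ is affine plus flat and is annihilated by $\partial$, so it is flat. Changing one group at a time shows that every ratio $P_{i\Gamma'}/P_{i\Gamma}$ is flat. Therefore $P_i/P_{i\Gamma}$ is flat, and so is $F-F_{\boldsymbol\Gamma}$. ∎

### C.3 Proof of Theorem 4.1

Suppose that $r<\dim V$, and take $\nu$ from Corollary B.1. Then $V_0\ne0$. Let $\Pi$ be the orthogonal projection onto $V_0$. Lemma C.3, applied with $q=\frac\lambda2\|\theta\|^2$, gives vectors $\gamma_B\in V_0$ such that

$$
\Pi\nabla L_B(\theta)=\lambda\Pi\theta+\gamma_B\qquad(\theta\in A).
$$

For $\theta\in M$, this vector is orthogonal to $\nu(\theta)$. Hence $\gamma_B-\gamma_{B'}$ is orthogonal to $V_0$, and all the $\gamma_B$ are equal. Call the common right side $h(\theta)$.

A step of size $\eta$ changes $\Pi\theta$ by $-\eta h(\theta)$ and multiplies $h(\theta)$ by $1-\lambda\eta$. Since $V$ is spanned by $\mathcal R-\theta_0$, we get

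$$
V_0=\Pi V=\mathbb R\,h(\theta_0).
$$

So $V_0$ is a line and $h(\theta_0)\ne0$. By Lemma A.1(b), $h$ is not identically zero on $M$. Thus $\nu$ and $h$ are two nonzero analytic maps from the connected manifold $M$ to a line, and their inner product vanishes. This is impossible.

Therefore $M$ is open in $A$. The inclusion $\nabla L_B(\theta)\in V$ extends analytically from $M$ to $A$, so $A$ is invariant. Every invariant affine subspace through $\theta_0$ contains $\mathcal R$, and hence contains $A$. So $A=A(\theta_0)$, and the word of Lemma A.1 has the required property.

Finally, consider the losses $\rho_i(f_i)$. Discard the examples for which $\rho_i'(f_i)$ vanishes identically on $M$; their gradients vanish on $\mathcal R$. For the remaining examples, $\nabla f_i$ is tangent to $M$. Lemmas A.1 and B.2 use only the analyticity of the losses. The proof of Corollary B.1 therefore gives, if $r<\dim V$, a field $\nu$ with $\partial f_i=0$ for these examples. By Lemma C.3 these $f_i$ are flat. Every step from a point of $\mathcal R$ is then orthogonal to $V_0\subset V$, which forces $V_0=0$. This contradiction gives $r=\dim V$, and we conclude as before. ∎

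## D Proofs of the Remaining Results

### D.1 Proof of Proposition 4.1

We have $\nabla p_i=Wx_ix_i^*$, and $\nabla\ell_i$ is a positive multiple of it. Every step therefore multiplies $W$ on the right by a Hermitian matrix. Such a matrix has real determinant, so the quadric is invariant.

The space of directions of $A(I)$ contains $WH$ for every $W\in A(I)$ and every Hermitian $H$. It thus contains the Hermitian matrices and is closed under right multiplication by them. The product of the three Pauli matrices is $\mathrm iI$, so this space is all of $\mathbb C^{2\times2}$. ∎

### D.2 Proof of Theorem 5.1

Since $\theta_0$ is irreducible, every unit is a representative and every connection occurs. The reduced forms of the preactivations and logit differences are their defining formulas on $\mathbb R^d$. Consequently (6) holds for these functions in *any* constant direction $\nu$.

Take $\nu\in V^\perp$, fix $i$, and put $g_c=f_{ic}-f_{iy_i}$. A batch may consist of copies of example $i$, so $\partial\ell_i=0$. This reads

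$$
\sum_c\big(\partial g_c+\lambda\langle\nu,\theta\rangle\big)e^{g_c}=0\quad\text{on }M .
$$

All differences $g_c-g_{c'}$ with $c\ne c'$ have the same depth $k\ge1$. By Lemma C.1(a), the $e^{g_c}$ are linearly independent over $K_k$, and this field contains the coefficients. Every coefficient therefore vanishes. Taking $c=y_i$ gives $\lambda\langle\nu,\theta\rangle=0$, and then $\partial g_c=0$ for all $c$.

Apply Lemma C.1(c) to (6) for $g_c$, from the largest depth downwards. This gives $\partial\alpha_a=\partial z_a=0$ for every occurring $a$, and finally $\partial\alpha_0=0$. Repeat the argument for each such $z_a$.

We find that every affine coefficient used to compute $g_c$ is constant in the direction $\nu$. So $g_c$ is constant in that direction on all of $\mathbb R^d$. Hence $\nu\perp G$, which proves $G\subset V$. Both formulas now follow from $\nabla\ell_i(\theta)\in\lambda\theta+G$. ∎

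### D.3 Proof of Theorem 5.2

(a) Let $p>0$ be the smallest probability of a batch. Let $T$ be the first time at which the batches drawn contain the word of Theorem 4.1 as a subsequence. Then $\mathbb ET\le d/p$.

Condition on the batches and take $k\ge T$. Setting the extra step sizes to zero shows that the map $(\eta_1,\dots,\eta_k)\mapsto\theta_k\in A(\theta_0)$ is a submersion somewhere. By analyticity it is a submersion almost everywhere. So $\theta_k$ has a conditional density on $A(\theta_0)$, and

$$
\mathbb E\,\#\{k\ge0:\theta_k\in Z\}\le d/p .\tag{8}
$$

(b) By Theorem 5.1 and Fubini's theorem, $C\cap A(\theta)$ is null in $A(\theta)$ for every $\theta\in C$. So (8) bounds the expected number of visits to $C$ from any starting point in $C$.

Let $C_\varepsilon$ be the closed $\varepsilon$-neighborhood of $C$, and fix an integer $J$. We claim that for some $\varepsilon>0$,

$$
\mathbb E_\theta\,\#\{k<J:\theta_k\in C_\varepsilon\}\le d/p+1\qquad\text{for all }\theta\in C_\varepsilon.\tag{9}
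$$

Otherwise there are counterexamples $\theta^{(j)}$ with $\varepsilon_j\to0$ and $\theta^{(j)}\to\theta\in C$. Run all of them with the same batches and learning rates. Continuity gives

$$
\limsup_j\mathbf 1\{\theta^{(j)}_k\in C_{\varepsilon_j}\}\le\mathbf 1\{\theta_k\in C\},
$$

and the reverse Fatou lemma contradicts (8).

By the strong Markov property at the first visit to $C_\varepsilon$, the bound (9) holds from every starting point. Divide time into windows of length $J$. The law of large numbers for bounded martingale differences then bounds the upper frequency of visits to $C_\varepsilon$ by $(d/p+1)/J$, almost surely. Integrating (9) gives the same bound on the mass of $C$ under any stationary distribution. Let $J\to\infty$. ∎

## E Proof of Lemma B.1

Call a ring of real analytic functions *simple* if it contains $\mathbb R$, is closed under differentiation, and has no nonzero proper ideal closed under differentiation. We need two standard facts about a simple ring $S$.

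**(F1)** *If $Y'\in S$ and $Y\notin S$, then $Y$ is transcendental over $S$, and $S[Y]$ is simple.*

Take a nonzero differential ideal in the formal polynomial ring, and let $j$ be the least degree of its nonzero elements. The coefficients of $Y^j$ in its elements of degree at most $j$ form a nonzero differential ideal of $S$. So the ideal contains a monic element $Y^j+cY^{j-1}+\cdots$. The derivative of this element has smaller degree and must vanish. If $j\ge1$, then $jY'+c'=0$, which gives $Y\in S$. Hence $j=0$. The formal ring thus has no nonzero proper differential ideal, and its evaluation as a ring of functions is injective.

**(F2)** *Let $U$ be an additive group of functions with derivatives in $S$. Suppose that $e^\zeta\notin S$ for every nonzero $\zeta\in U$. Then the $e^\zeta$ are linearly independent over $S$, and their span is simple.*

Take an element of minimal support in a nonzero differential ideal of the formal group ring. Shifting its support and arguing as above, we may take it to be $1+\sum_{\zeta\ne0}c_\zeta e^\zeta$. Its derivative has smaller support and so vanishes. Each function $c_\zeta e^\zeta$ is then constant. Since $e^{-\zeta}\notin S$, this forces $c_\zeta=0$. So the ideal contains $1$, and we conclude as in (F1).

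Now put $Y_0=t$ and $\mathcal P_k=\mathbb R[Y_0,\dots,Y_k]$. Let $\mathcal E_k$ be the ring generated by $\mathcal P_k$ and the exponentials of its elements. Set $\mathcal P_{-1}=\mathcal E_{-1}=\mathbb R$ and $S_k=\mathcal E_{k-1}[Y_k]$. We prove by induction on $k$ that $Y_k$ is transcendental over $\mathcal E_{k-1}$, that $\mathcal E_k$ is simple, and that

$$
\mathcal E_k=\bigoplus_{\zeta\in Y_k\mathcal P_k}S_k\,e^\zeta.\tag{10}
$$

These statements together imply the lemma. Each summand in (10) is closed under differentiation.

*The function $Y_k$ is not in $\mathcal E_{k-1}$.* This is clear for $k=0$. Suppose it fails for some $k\ge1$. Then the following statement holds for $j=k-1$:

$$
w=\sum_{j<i\le k}c_iY_i\in\mathcal E_j,\qquad c_i\in\mathbb R,\quad c_k=1,\quad z_i\in\mathcal P_j\text{ whenever }c_i\ne0.\tag{11}
$$

We show that (11) is impossible for $j=0$, and that for $j\ge1$ it implies the same statement for $j-1$.

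Differentiating gives $w'=\sum_ic_i\varphi(z_i)z_i'$. Suppose that $c_i\ne0$ and that $z_i$ involves $Y_j$. Then the $i$th term lies in a summand of $\mathcal E_j$ with $\zeta\ne0$. No other term lies in that summand. Indeed, for $l\ne i$ the product $(z_i-z_l)(z_i+z_l)$ involves $Y_j$, because its factors are nonzero and their sum does.

The component of $w$ in this summand has the form $h\,\varphi(z_i)$ with $h\in S_j$, and

$$
h'-h\,z_iz_i'=c_iz_i' .
$$

Since $z_i'\ne0$, we have $h\ne0$. Differentiation does not raise the degree in $Y_j$, so $h\,z_iz_i'$ has larger degree than both other terms. This is a contradiction.

Hence $z_i\in\mathcal P_{j-1}$ whenever $c_i\ne0$. For $j=0$ this makes $z_k$ constant, which is false. For $j\ge1$ it gives $w'\in\mathcal E_{j-1}$. The components of $w$ with $\zeta\ne0$ are then constant, and hence zero. So $w=\sum_{l\le n}h_lY_j^l$ with $h_l\in\mathcal E_{j-1}$.

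If the degree $n$ is at least one, then $h_n'=0$. If $n\ge2$, then also $nh_nY_j'+h_{n-1}'=0$, which would put $Y_j$ in $\mathcal E_{j-1}$. Therefore $w-cY_j\in\mathcal E_{j-1}$ for some real $c$. This is (11) for $j-1$. Descending to $j=0$ gives a contradiction.

By (F1), $Y_k$ is transcendental over $\mathcal E_{k-1}$ and $S_k$ is simple.

*The new exponentials are not in $S_k$.* Let $0\ne\zeta\in Y_k\mathcal P_k$, and suppose that $e^\zeta\in S_k$. It generates a differential ideal, so it is a unit. By the induction hypothesis, $S_k$ is the group ring of the torsion-free abelian group $\mathcal P_{k-1}/\mathbb R$ over the polynomial ring $\mathcal P_k$. Its units are the functions $c\,e^{\zeta_0}$ with $c\in\mathbb R\setminus\{0\}$ and $\zeta_0\in\mathcal P_{k-1}$. Then $\zeta-\zeta_0$ is constant, which contradicts the transcendence of $Y_k$. Now (F2) completes the induction. ∎
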